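\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Ratio $11/6+\eps$ for online graph balancing\\
with polylogarithmic amortized recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wang--Sitters scheme for graph balancing permits many executions on one
instance, and Shavit determined what that freedom costs. We ask whether it can
be put to use. When jobs arrive one at a time and never leave, can the
executions be chosen so that few jobs change machine? For the scheme as
specified, run at the least feasible target, they cannot: $n$ arrivals can force
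$\Omega(n^{3/2})$ moves at every threshold. For a variant with nearly the same
guarantee they can. For every fixed $\eps>0$ we obtain a deterministic
polynomial-time online algorithm that keeps the makespan within $11/6+\eps$ of
the current optimum, for arbitrary job sizes, and makes $O_\eps(n\log^4 n)$ moves
in total. The best published ratio with polylogarithmic amortized recourse was
$2+\eps$. Every ratio below $3/2$ requires $\Omega(n^2)$ moves, whatever the
running time.
\end{abstract}

\section{Introduction}

A specification with many permitted outputs gives its user a choice. Shavit
\cite{Sha26} reads Wang and Sitters' $11/6$-approximation \cite{WS16} as such a
specification, since it fixes neither the fractional solution nor the slot
matching. When an adversary chooses both, the supremum of the ratio is exactly
$11/6$, and it stays there when only the fractional solution is adversarial
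\cite{Sha26b}. This note spends the choice on a different goal. Every execution
carries the guarantee, so when a job is added we may pass to whichever execution
of the new instance is most convenient. Is there enough room in the set of
executions to follow a growing instance while moving few jobs?

Graph balancing is makespan minimization in which a job has one size and at most
two allowed machines. Offline, Ebenlendr, Kr\v{c}\'al and Sgall \cite{EKS14}
reach ratio $7/4$, and a ratio below $3/2$ is NP-hard \cite{AJMOZ11,EKS14}. In
the online version with \emph{recourse}, the schedule must be good after every
arrival, and earlier jobs may be moved. For unit jobs and optimum $1$, staying
optimal takes $\Theta(n\log n)$ moves \cite{GKKV95}, and $O(n\log^2 n)$ suffice
with any number of allowed machines \cite{BHR19}. For arbitrary sizes, Gupta,
Kumar and Stein \cite{GKS14} obtained a doubly logarithmic ratio with $O(n)$
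moves. Krishnaswamy, Li and Suriyanarayana \cite[Thm.~1.2]{KLS23} obtained ratio
$2+\eps$ with $O_\eps(n\log n)$ moves, even on unrelated machines. We know of no
published algorithm for arbitrary sizes that goes below $2$ with
polylogarithmically many moves per arrival, even for graph balancing.

The methods of \cite{WS16} and \cite{KLS23} do not combine directly. Low recourse
comes from slack: constraints are violated slightly and slots are filled to
slightly less than one, which keeps augmenting paths short. The Wang--Sitters
bound tolerates no slack, because it needs all the big jobs of a machine to
compete for one slot. Shavit \cite[\S2]{Sha26} shows that even reading the slots
as closed intervals admits makespan $1.98$. Some exact constraints therefore have
to be maintained, and exact constraints propagate along long paths.

\paragraph{Contributions.}
Jobs only arrive, and each is allowed on at most two machines.
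\begin{enumerate}
\item \textbf{The scheme as specified cannot follow the arrivals}
(Section~\ref{sec:ws}). At the least feasible target, and at any threshold, every
sequence of its executions can be forced to make $\Omega(n^{3/2})$ moves
(Proposition~\ref{prop:ws}).

\item \textbf{A variant that tolerates slack} (Section~\ref{sec:ceiling}). We
strengthen the relaxation and place the threshold at essentially one half, the
point where \cite{Sha26} finds the guarantee jumping from $2$ to $5/2$. Passing
the threshold now shifts a job's share by an amount that depends on its size.
Every execution finishes within $11/6+6\eps$ times the target, although the slots
have slack (Proposition~\ref{prop:ceiling}).

\item \textbf{Ratio below $2$ with polylogarithmic recourse}
(Section~\ref{sec:online}). Executions of the variant can be followed cheaply.
For rational $0<\eps\le1/20$, Theorem~\ref{thm:main} gives a deterministic online
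algorithm with ratio $11/6+11\eps$ and $O(\eps^{-8}n\log^4 n)$ moves. This is the
main result.

\item \textbf{A floor at $3/2$} (Section~\ref{sec:floor}). An online algorithm
that always stays below $3/2$ makes $\Omega(n^2)$ moves on some input, even if it
is randomized and has unlimited time (Proposition~\ref{prop:floor}).
\end{enumerate}

\paragraph{Status of the results.}
No statement rests on a computation. Two outside results are used: exact convex
quadratic programming is polynomial \cite{KTK80}, and, for the floor only,
asymptotically good codes have encoding circuits of linear size \cite{Spi96}.
Section~\ref{sec:relation} records which ideas are borrowed.

\section{Preliminaries}\label{sec:prelim}

Jobs $1,2,\dots$ arrive in this order, job $j$ with a rational size $p_j>0$ and
its allowed machines. A job with one allowed machine is \emph{private}. After
each arrival the algorithm outputs a schedule of all jobs so far. It has
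\emph{ratio} $R$ if its $t$th makespan is at most $R\cdot\OPT_t$ for every $t$,
where $\OPT_t$ is the optimum for the first $t$ jobs. A \emph{move} is a job
changing machine between two consecutive schedules. The number of jobs is not
known in advance.

A \emph{fractional assignment} $x$ gives each job nonnegative shares $x_{ij}$ on
its allowed machines $i$, summing to $1$.

\paragraph{The Wang--Sitters scheme.}
At target $T\ge\max_j p_j$, a job is \emph{big} if $p_j>T/2$. Step~1 takes a
fractional assignment in which each machine has load at most $T$ and total
big-job share at most $1$. Step~2 assigns a big job to a machine where its share
is at least $\beta$, if there is one. Step~3 rounds the other jobs by a slot
matching \cite{ST93}. As in \cite{Sha26}, the scheme is run at the least $T$ for
which Step~1 is feasible.

\paragraph{Parameters and the relaxation.}
Fix a rational $\eps\in(0,\frac1{20}]$ and put
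\[
\eta=\eps^2,\qquad \lambda=\tfrac13+\eps .
\]
Scale the target to $1$. Our relaxation is infeasible if some size exceeds $1$.
Otherwise it asks for a fractional assignment such that, for every machine $i$
and distinct jobs allowed on $i$,
\begin{align}
\textstyle\sum_j p_jx_{ij}&\le1, \tag{R1}\\
x_{ij}+x_{ik}&\le1 &&\text{if }p_j+p_k>1, \tag{R2}\\
(|S|-1)\,x_{ih}+\textstyle\sum_{j\in S}x_{ij}&\le|S|-1
 &&\text{if }\textstyle\sum_{j\in S}p_j>1\text{ and }
   p_h+\min_{j\in S}p_j>1. \tag{R3}
\end{align}
In (R3), $S$ has two or three jobs and $h\notin S$. A schedule of makespan at
most $1$ satisfies (R3), because a machine that runs $h$ runs no job of $S$, and
no machine runs all of $S$. So the relaxation is feasible at every target at or
above the optimum. It has polynomial size, and deleting jobs from a feasible
solution leaves a feasible solution.

\paragraph{Slots with slack.}
Let $y$ be a fractional assignment of some set of jobs. On machine $i$, list
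those with $y_{ij}>0$ by nonincreasing size, breaking ties by arrival. Let
$Y_i(j)$ be the sum of the shares in this list up to and including $j$. Job $j$
is adjacent to slots $1,\dots,\lceil(1+\eta)Y_i(j)\rceil$ of machine $i$. A
\emph{valid matching} gives every job its own adjacent slot. The neighbourhoods
are nested, so a set of listed jobs can be matched on $i$ exactly when
\begin{equation}\label{eq:fit}
r\le\lceil(1+\eta)Y_i(j)\rceil
\quad\text{whenever $j$ is the $r$th member of the set.}
\end{equation}
Renumbering the slots used on one machine moves no job.

\begin{lemma}[chain bound, after \cite{ST93}]\label{lem:chain}
Let the numbers $q_j\in[0,\sigma]$ be nonincreasing along the list of machine
$i$. In a valid matching, the sum of $q_j$ over the jobs matched on $i$ is at
most $\sigma+(1+\eta)\sum_jq_jy_{ij}$.
\end{lemma}

\begin{proof}
Lay the list out from $0$ as consecutive intervals of lengths $(1+\eta)y_{ij}$,
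and let $Q$ equal $q_j$ on the interval of $j$. By \eqref{eq:fit}, the interval
of the $r$th matched job $j$ ends after $r-1$. For $r\ge2$ this gives
$q_j\le\int_{r-2}^{r-1}Q$. Sum over $r\ge 2$ and add $\sigma$ for the first job.
\end{proof}

\begin{lemma}[repairing a matching]\label{lem:repair}
Every fractional assignment $y$ of at most $n$ jobs, $n\ge2$, has a valid
matching. If one job is added, removed or given new shares, any valid matching
can be repaired with $O(\eta^{-1}\log n)$ moves.
\end{lemma}

\begin{proof}
A set $S$ of jobs is adjacent to at least $(1+\eta)\sum_{j\in S}y_{ij}$ slots of
machine $i$, since its last listed member is. It is therefore adjacent to at
least $(1+\eta)|S|$ slots in all.

Given a partial matching, let $S_0$ consist of one unmatched job. While all slots
adjacent to $S_r$ are occupied, add their occupants to form $S_{r+1}$. Then
$|S_{r+1}|\ge(1+\eta)|S_r|$, so some $S_r$ with $r\le\log_{1+\eta}n$ is adjacent
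to a free slot. This gives an augmenting path through at most $r+1$ jobs, and in
particular a valid matching exists.

A change to one job lowers $Y_i(j)$ by at most $1$ for every other job $j$. It
thus lowers the right side of \eqref{eq:fit} by at most $2$. Unmatch the changed
job, and then the first two matched jobs on each of its machines, or all of them
if there are fewer. This restores \eqref{eq:fit}, and at most five augmentations
complete the matching.
\end{proof}

\section{The scheme as specified cannot follow the arrivals}\label{sec:ws}

\begin{proposition}\label{prop:ws}
For infinitely many $n$ there is a sequence of $n$ jobs with the following
property. Choose for each prefix any execution of the Wang--Sitters scheme, at
the least feasible target and at any threshold $\beta\in(0,1)$. Then the
resulting schedules make $\Omega(n^{3/2})$ moves.
\end{proposition}

\begin{proof}
\emph{The instance.} Take two groups of $m\ge4$ machines, with a job of size
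$2/m$ on each pair of machines in the same group. Join a machine $u$ of the first
group to a machine $v$ of the second by a path of $m^2$ unit jobs through new
machines. These jobs arrive first.

Then \emph{blocks} arrive. A block is two private jobs of size $\frac12$ on a
group machine other than $u$ and $v$, and no machine gets two blocks. The groups'
block counts pass through $(1,0),(1,2),(3,2),(3,4),\dots$. So for each
$A=1,\dots,m-1$ there is a moment at which one group has $A$ blocks and the other
has $A-1$, and the heavier group alternates. There are $\Theta(m^2)$ jobs.

\emph{The target.} At such a moment put $T=(m-1+A)/m\in[1,2)$. The big jobs are
the path jobs. Send each of them toward the lighter group. Blocks and path then
put a load $\ell_i\in\{0,1\}$ on each group machine, with sum $A$ in either
group. Give the job on $\{i,i'\}$ the share $(1+\ell_{i'}-\ell_i)/2$ on $i$. The
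load of $i$ becomes
\[
\ell_i+\frac1m\sum_{i'\ne i}(1+\ell_{i'}-\ell_i)=T ,
\]
so $T$ is feasible. No smaller target is feasible, since the jobs confined to the
heavier group have total size $mT$.

\emph{The moves.} For the same reason, no feasible solution at $T$ gives the
heavier group any share of the path. The first path job lies wholly on the next
machine and exhausts its big-job budget. The same then holds for the second job,
and so on. Hence Step~2 sends the whole path toward the lighter group. The path
is reversed $m-2$ times, at $m^2$ moves each.
\end{proof}

\section{A variant at threshold one half keeps the ceiling}\label{sec:ceiling}

The target is $1$ in this section. A job is \emph{large} if $p_j>\lambda$ and
\emph{small} otherwise. Two large jobs \emph{clash} if $p_j+p_k>3\lambda$. Since
$3\lambda>1$, clashing jobs obey (R2) on any machine they share.

\paragraph{The steps.}
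\begin{description}
\item[Step 1.] Take any feasible solution $x$ of the relaxation, and any
fractional assignment $z$ with $|z_{ij}-x_{ij}|\le\eta$ throughout. The
\emph{working share} $w_{ij}$ is $0$ if $z_{ij}<\eps$, is $1$ if $z_{ij}>1-\eps$,
and is $z_{ij}$ otherwise.

\item[Step 2.] Give each large job one \emph{status}. It may be \emph{firm at
$i$} if $x_{ij}>\frac12+\eta$. It may be \emph{tied} if it has two shares, both
within $2\eta$ of $\frac12$.

The \emph{claimants} of machine $i$ are the jobs firm at $i$ and the tied jobs
allowed on $i$. A tied job is \emph{blocked} at one of its machines if it clashes
with another claimant of that machine. It is \emph{rigid} if it is blocked at
both. Give each large job a \emph{home} among its machines, subject to three
conditions.
\begin{enumerate}
\item[(H1)] A job firm at $i$ has home $i$. The home of a tied job that is not
rigid is the lowest-numbered of its machines at which it is not blocked.
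\item[(H2)] A rigid job that clashes with a job firm at $i$ does not have home
$i$.
\item[(H3)] If two rigid claimants of $i$ clash, then exactly one such pair is
designated the \emph{lock} of $i$. Its two jobs do not both have home $i$.
\end{enumerate}
Assign every rigid job to its home.

\item[Step 3.] A small job gets the shares $y_{ij}=w_{ij}$. A non-rigid large job
with home $i$ gets
\begin{equation}\label{eq:shift}
y_{ij}=\min\{1,\ p_jw_{ij}/\lambda\},
\end{equation}
with the remainder on its other machine. Return any valid matching of the
non-rigid jobs for $y$.
\end{description}

An \emph{execution} is any set of choices meeting these conditions.
Section~\ref{sec:online} constructs executions, and this section bounds all of
them. For the analysis, give a rigid job $y$-share $1$ at its home and $0$
elsewhere. It still takes no slot. Away from its home, every large job has
$y_{ij}\le w_{ij}$.

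Rule \eqref{eq:shift} treats a large job as a piece of size $\lambda$ together
with an excess $p_j-\lambda$. Away from the home, the load that the relaxation
reserved for the job pays for the excess in full, unless the job cannot be sent
there at all. So only jobs at home cause a loss beyond $\lambda$. Note also that
(H3) protects just one pair on each machine. This makes the locks cheap to
maintain, and it adds one case to the analysis.

The working shares satisfy
\begin{equation}\label{eq:w}
w_{ij}\le(1+2\eps)x_{ij},\qquad
w_{ij}=0\ \text{ if }x_{ij}\le8\eta,\qquad
w_{ij}\ge\tfrac12-3\eta\ \text{ for claimants $j$ of $i$}.
\end{equation}
For the first, $z_{ij}\ge\eps$ gives $x_{ij}\ge(1-\eps)z_{ij}$, and
$z_{ij}>1-\eps$ gives $x_{ij}>1-\eps-\eps^2\ge1/(1+2\eps)$. The second holds
because $9\eta<\eps$. The third holds because claimants have
$x_{ij}\ge\frac12-2\eta$.

\paragraph{Per-machine notation.}
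Fix an execution and a machine $i$. We consider only jobs allowed on $i$ and drop
the subscript $i$. By (R1) and \eqref{eq:w}, $\sum_jp_jw_j\le1+2\eps$. Let $K$ be
the set of claimants that clash with another claimant, and call the other
claimants \emph{free}. Every rigid job belongs to $K$. If $K$ is nonempty, let
$h$ be a largest member and write $p=p_h$.

\begin{lemma}[the clashes on one machine]\label{lem:shape}
There are at most six claimants. If $K$ is nonempty, the following hold.
\begin{enumerate}
\item[(i)] Job $h$ clashes with every other member of $K$, and
$p>\frac32\lambda$. A free claimant has size at most $3\lambda-p$.
\item[(ii)] $|K|\le3$. If $K=\{h,a,b\}$, then $p_a+p_b\le1$, and every job
$c\notin K$ with $y_c>0$ has $p_c\le\max\{1-p,\ 1-p_a-p_b\}$.
\item[(iii)] Suppose two clashing jobs both have home $i$. Then $K$ consists of
three rigid jobs, and they can be named $h,a,b$ so that $h$ and $b$ have home $i$
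and $a$ does not. We call such a machine \emph{exceptional}.
\end{enumerate}
\end{lemma}

\begin{proof}
Seven claimants would have fractional load above $\frac73(\frac12-2\eta)>1$.
Part~(i) follows from the maximality of $p$ and the definition of a clash.

(ii) If $K$ had three members besides $h$, then (R3) would give
$5(\frac12-2\eta)\le2$. If $p_a+p_b>1$, then (R3) with $S=\{a,b\}$ would give
$3(\frac12-2\eta)\le1$. Both are false. If $p_c$ exceeds the stated maximum, then
(R3) applies to $S=\{a,b,c\}$ and gives $x_c\le8\eta$. So $w_c=0$ and $c$ is not
a claimant, whence $y_c=0$.

(iii) By (R2) the two jobs are not both firm. A tied one is blocked at its own
home, so it is rigid by (H1). By (H2) the other is not firm, so it is rigid too.
By (H3) the machine has a lock, which must be a different clashing pair. Thus
$|K|=3$, and by (ii) the only clashing pairs are $\{h,a\}$ and $\{h,b\}$. Choose
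the names so that the lock is $\{h,a\}$.
\end{proof}

For a large job $j$ define
\[
d_j=\lambda y_j-p_jw_j,\qquad
g_j=\begin{cases}
d_j+p_j-\lambda&\text{if $j$ runs on $i$},\\
d_j&\text{otherwise}.
\end{cases}
\]

\begin{lemma}[the cost of one large job]\label{lem:one}
Let $j$ be large.
\begin{enumerate}
\item[(i)] $d_j\le0$ unless $j$ is rigid with home $i$.
\item[(ii)] If $j$ has home $i$, then $d_j\le\lambda-p_j/2+3\eta$ and
$g_j\le p_j/2+3\eta$.
\item[(iii)] If $j$ has its home elsewhere, then $g_j\le0$. If it is also a
claimant, then $d_j\le-\min\{p_j-\lambda,\ p_j/2\}+3\eta$. If it is also rigid,
then $g_j=d_j\le-p_j/2+3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the home is elsewhere. If $y_j=0$, as it is for a rigid job, then $j$
does not run on $i$ and $g_j=d_j=-p_jw_j$. If $y_j>0$, then \eqref{eq:shift} at
the home gives $\lambda y_j=\lambda-p_j(1-w_j)$, so $d_j=\lambda-p_j$ and
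$g_j\le0$. With \eqref{eq:w} this proves (iii), and (i) for such jobs. For a
non-rigid job with home $i$, part~(i) is immediate from \eqref{eq:shift}.
Part~(ii) uses only $y_j\le1$ and $w_j\ge\frac12-3\eta$.
\end{proof}

\begin{lemma}[three large jobs]\label{lem:three}
At most three large jobs run on machine $i$.
\end{lemma}

\begin{proof}
We first show that $\sum_jd_j\le9\eta$. Let $D$ be the set of members of $K$ with
home $i$. Terms outside $D$ are nonpositive, so assume $D$ is nonempty.
Lemma~\ref{lem:shape} leaves three cases, and in each we apply
Lemma~\ref{lem:one}.

If $D=\{j\}$, take $k\in K$ clashing with $j$. Then
\[
d_j+d_k\le\lambda-\tfrac{p_j}2-\min\{p_k-\lambda,\ \tfrac{p_k}2\}+6\eta\le6\eta,
\]
because $p_j+p_k>3\lambda$ and $p_k>\lambda$. If $D=\{a,b\}$, then
\[
d_a+d_b+d_h\le2\lambda-\tfrac{p_a+p_b}2-\min\{p-\lambda,\ \tfrac p2\}+9\eta
\le9\eta,
\]
because $p+(p_a+p_b)/2>3\lambda$ and $p+p_a+p_b>4\lambda$. If the machine is
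exceptional, the same three terms sum to at most
$2\lambda-(p+p_a+p_b)/2+9\eta\le9\eta$.

Let $Y$ be the total $y$-share of the large jobs. We have shown that
$\lambda Y\le1+2\eps+9\eta$. Since $(1+\eta)(1+2\eps+9\eta)\le1+3\eps=3\lambda$,
it follows that $(1+\eta)Y\le3$. Suppose $r$ rigid jobs run on $i$. The non-rigid
large jobs head the list, so together they are adjacent to at most
$\lceil(1+\eta)(Y-r)\rceil\le3-r$ slots of $i$.
\end{proof}

\begin{proposition}[the ceiling]\label{prop:ceiling}
In every execution at target $1$, every machine has load at most
$\frac{11}6+6\eps$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:chain} with $q_j=\min\{p_j,\lambda\}$. Non-rigid jobs have
$q_jy_j\le p_jw_j$, so the factor $1+\eta$ adds at most $2\eta$. Now add
$p_j-\lambda$ for each matched large job, and $p_j=\lambda y_j+(p_j-\lambda)$ for
each rigid job on $i$. With $G=\sum_jg_j$, summed over the large jobs,
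\[
\text{load}\ \le\ \lambda+2\eta+\sum_jp_jw_j+G\ \le\ 1+\lambda+2\eps+2\eta+G .
\]
It suffices to show $G\le\frac32\lambda+9\eta$, since the load is then at most
$\frac{11}6+\frac92\eps+11\eta$. We do so in all cases but the last, where we
bound the load directly.

Call a large job a \emph{resident} if it has home $i$ and runs on $i$. There are
at most three residents. By Lemma~\ref{lem:one}, every other large job has
$g_j\le0$, and a free resident has $g_j\le p_j-\lambda$.

\emph{(A) No resident is in $K$.} A single resident gives $G\le\frac12+3\eta$. No
two residents clash, so two of them give $G\le3\lambda-2\lambda$, and three give
$G\le\frac92\lambda-3\lambda$.

In the remaining cases $K$ is nonempty. Put $f=2\lambda-p$, so that
$f<\lambda/2$. By Lemma~\ref{lem:shape}(i), a free resident has $g_j\le f$. Every
$k\in K$ has $p_k>3\lambda-p$, so both $p_k-\lambda$ and $p_k/2$ exceed $f$.
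Lemma~\ref{lem:one}(iii) then gives
\begin{equation}\label{eq:cancel}
g_k\le-f+3\eta\quad
\text{if $k\in K$ has its home elsewhere and does not run on $i$.}
\end{equation}

\emph{(B) Exactly one resident $j$ is in $K$.} The machine is not exceptional,
and $g_j\le p/2+3\eta$. With no free resident, $G\le\frac12+3\eta$. With one,
$G\le p/2+f+3\eta\le\frac54\lambda+3\eta$. With two, take $k\in K$ clashing with
$j$. Its home is elsewhere, and by Lemma~\ref{lem:three} it does not run on $i$.
So \eqref{eq:cancel} cancels the second free resident, and
$G\le\frac54\lambda+6\eta$.

\emph{(C) At least two residents are in $K$, and the machine is not exceptional.}
Then $K=\{h,a,b\}$, and its residents are $a$ and $b$. Since $p_a+p_b\le1$, we
have $g_a+g_b\le\frac12+6\eta$. If there is also a free resident, then $h$ does
not run on $i$, and \eqref{eq:cancel} applies to $h$. Either way
$G\le\frac12+9\eta$.

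\emph{(D) The machine is exceptional and $p\le2\lambda$.} Here $f\ge0$, and there
is at most one free resident. Using $p_b\le p$ and $p_a>\lambda$,
\[
G\le\frac{p+p_b-p_a}2+f+9\eta\le\frac32\lambda+9\eta .
\]

\emph{(E) The machine is exceptional and $p>2\lambda$.} Put
$\sigma=\max\{1-p,\ 1-p_a-p_b\}$, which is less than $\lambda$. By
Lemma~\ref{lem:shape}(ii), every listed job has size at most $\sigma$, so it is
small and has $y_j=w_j$. The sum of $p_jw_j$ over these jobs is at most
$1+2\eps-(p+p_a+p_b)/2+9\eta$. The rigid jobs on $i$ are $h$ and $b$. So
Lemma~\ref{lem:chain} with $q_j=p_j$ gives
\[
\text{load}\ \le\ \Bigl(1+\frac{p+p_b-p_a}2+\sigma\Bigr)+2\eps+11\eta .
\]
If $\sigma=1-p$, the bracket is
$2-\frac p2+\frac{p_b-p_a}2\le2-\frac13+\frac16=\frac{11}6$, where we used
$p_b-p_a\le1-2p_a<\frac13$. If $\sigma=1-p_a-p_b$, the bracket is
$2+\frac p2-\frac{p_b}2-\frac{3p_a}2\le\frac52-\frac16-\frac12=\frac{11}6$.
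\end{proof}

\section{The variant can be followed with few moves}\label{sec:online}

We first keep the target at $1$, and assume that $n\ge2$ jobs arrive and that the
relaxation stays feasible. The choices in Steps~1 and~2 are made as follows.

Let $\xi_j$ be the share of job $j$ on its lowest-numbered machine. After $t$
arrivals, take as $x$ the feasible solution that minimizes
$\sum_j(\xi_j-\frac12)^2$, and write $\xi^t$ for it. A \emph{swing} of job $j$ is
a time interval $[s,t]$ with $j\le s<t$ and $|\xi^t_j-\xi^s_j|>\eta$. Let $N_j$
be the largest number of swings of $j$ with disjoint interiors, and put
$N=\sum_jN_j$.

\begin{lemma}[few swings]\label{lem:swings}
$N\le nL^2/(2\eta^2)$, where $L=1+\lfloor\log_2n\rfloor$.
\end{lemma}

\begin{proof}
Leave the coordinates of future jobs free in $[0,1]$. The feasible sets are then
nested convex sets $[0,1]^n=P_0\supseteq P_1\supseteq\dots\supseteq P_n$. Padded
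with halves, $\xi^t$ is the projection of $c=(\frac12,\dots,\frac12)$ on $P_t$.
Put $F_t=\|\xi^t-c\|^2\le n/4$. For $s<t$ we have $\xi^t\in P_s$, so
$\langle\xi^s-c,\ \xi^t-\xi^s\rangle\ge0$, and hence
\[
\|\xi^t-\xi^s\|^2\le F_t-F_s .
\]
Consider the dyadic intervals $[r2^k,(r+1)2^k]\subseteq[0,n]$. They have $L$
different lengths, and for each length the right sides telescope. So the squared
increments, summed over all dyadic intervals and all coordinates, total at most
$Ln/4$.

A swing of $j$ splits into at most $2L$ dyadic intervals. By Cauchy--Schwarz, the
squared increments of $\xi_j$ on these sum to at least $\eta^2/(2L)$. Swings with
disjoint interiors use different dyadic intervals. Therefore
$N\eta^2/(2L)\le Ln/4$.
\end{proof}

The point $x$ satisfies (R2) exactly, which Lemma~\ref{lem:ends} below needs.
Set the shares $z_{ij}$ of a job to $x_{ij}$ when it arrives, and \emph{refresh}
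them to $x_{ij}$ whenever they differ from it by more than $\eta$. Declare a
large job tied if $|\xi_j-\frac12|\le\eta$, or if it was tied before and
$|\xi_j-\frac12|\le2\eta$. Otherwise declare it firm at the machine with its
larger share. The statuses determine which jobs are rigid and, by (H1), the homes
of the others.

An \emph{event} of a job is its arrival, a refresh, a change of status, becoming
or ceasing to be rigid, or a change of home while not rigid.

\begin{lemma}[few events]\label{lem:events}
The number $E$ of events is $O(n+N)$.
\end{lemma}

\begin{proof}
Job $j$ is refreshed at most $N_j$ times. A tied period starts within $\eta$ of
$\frac12$ and is ended by a value more than $2\eta$ from it, which makes a swing.
A direct change from firm at one machine to firm at the other is also a swing.
All these swings have disjoint interiors, so $j$ changes status at most $2N_j+1$
times.

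Suppose the rigidity or the non-rigid home of $j$ changes while its status does
not. Then $j$ is tied, and the claimants of one of its machines have changed,
through the arrival or status change of another job. That job has at most two
machines, each with at most six claimants, so it accounts for $O(1)$ such events.
\end{proof}

It remains to maintain the locks and the homes of the rigid jobs. Join two rigid
jobs by an edge for each lock that they form. A job has two machines and a
machine has at most one lock, so the components are paths and cycles. We call
them \emph{strands}.

Traverse a strand in either direction as $j_1,j_2,\dots$, where $j_r$ is allowed
on $i_{r-1}$ and $i_r$, and $\{j_r,j_{r+1}\}$ is the lock of $i_r$. Call $i_r$
the \emph{forward} machine of $j_r$. In every feasible solution, (R2) gives
\begin{equation}\label{eq:mono}
x_{i_rj_r}\ \le\ 1-x_{i_rj_{r+1}}\ =\ x_{i_{r+1}j_{r+1}} .
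\end{equation}
So forward shares never decrease along a strand.

\begin{lemma}[strands shrink only at their ends]\label{lem:ends}
When an arrival changes $x$ and the statuses, the jobs of a path strand that
remain rigid are consecutive. In a cycle strand, either all jobs remain rigid or
none does.
\end{lemma}

\begin{proof}
A job of the strand remains tied exactly when its new forward share is within
$2\eta$ of $\frac12$. Inequality \eqref{eq:mono} holds for the new $x$, so on a
path these jobs are consecutive. Each of them, except possibly the first and the
last, is blocked at both machines by its two neighbours, and so remains rigid. On
a cycle, \eqref{eq:mono} makes all forward shares equal. Then either no job
remains tied, or all do and all remain rigid.
\end{proof}

To \emph{push} a rigid job $j$ off its home, change the home to its other machine
$i'$. If the lock of $i'$ is $\{j,k\}$ and $k$ has home $i'$, push $k$ in turn. A
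push travels along the strand in one direction and only changes homes to forward
machines. So it changes each job at most once. When it stops, no lock has both
its jobs at home on its machine.

After each arrival, update $x$, $z$, the statuses and the non-rigid homes, and
then do the following.
\begin{enumerate}
\item[(U1)] Delete every lock that contains a job that is no longer rigid. A
newly rigid job takes either machine as its home and is a strand by itself.
\item[(U2)] While some machine $i$ has two clashing rigid claimants $j,k$ and no
lock, name them so that the strand of $j$ is no longer than that of $k$. If both
have home $i$, push $j$. Then make $\{j,k\}$ the lock of $i$.
\item[(U3)] While some rigid job with home $i$ clashes with a job firm at $i$,
push it.
\end{enumerate}

\begin{lemma}[few pushes]\label{lem:pushes}
The update terminates with \textup{(H1)--(H3)} satisfied. Over all $n$ arrivals,
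pushes change $O((n+N)\log n)$ homes.
\end{lemma}

\begin{proof}
\emph{Termination.} Each round of (U2) adds a lock, and (H3) holds when (U2)
ends. A job that starts a push in (U3) has share below $\frac12-\eta$ at its
home, by (R2). By \eqref{eq:mono}, every job changed by that push leaves a share
below $\frac12-\eta$ for a share above $\frac12+\eta$. So (U3) changes no job
twice in one update. It ends with (H2) satisfied and preserves (H3).

\emph{Changes in \textup{(U2)}.} A new lock joins two path strands, or closes one
into a cycle. Let $\Phi=\sum\ell\log_2\ell$, summed over the strand lengths
$\ell$, so that $0\le\Phi\le n\log_2n$. Joining strands of lengths
$\ell\le\ell'$ changes at most $\ell$ homes and raises $\Phi$ by at least $\ell$.
By Lemma~\ref{lem:ends}, (U1) never splits a strand in two. So each job that
ceases to be rigid lowers $\Phi$ by at most $\log_2(en)$, and nothing else lowers
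it. Joins therefore cost at most $(n+E)\log_2(en)$ changes.

Closing a cycle costs at most one change for each of its jobs. By
Lemma~\ref{lem:ends}, a job stays in that cycle until it ceases to be rigid. So
closings cost at most $E$ changes.

\emph{Changes in \textup{(U3)}.} Take two consecutive such changes of one job.
Unless an event or a (U2) change of that job lies between them, they go in
opposite directions. Their times then bound a swing. So the number of (U3)
changes is at most $n+E+N$ plus the number of (U2) changes.
Lemma~\ref{lem:events} completes the count.
\end{proof}

\begin{theorem}\label{thm:main}
For every rational $\eps\in(0,\frac1{20}]$ there is a deterministic online
algorithm for graph balancing under job arrivals with ratio $\frac{11}6+11\eps$.
For every $n\ge2$ it makes $O(\eps^{-8}n\log^4n)$ moves during the first $n$
arrivals. For fixed $\eps$ it takes polynomial time per arrival.
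\end{theorem}

\begin{proof}
\emph{A fixed target.} Maintain Steps~1 and~2 as above. A job enters or leaves
the slot structure, or changes its shares there, only at one of its events. Apply
these changes one job at a time, repairing the matching by
Lemma~\ref{lem:repair}. A push does not affect the slot structure, and costs one
move for each home that it changes.

After each arrival we hold an execution, so Proposition~\ref{prop:ceiling}
applies. By Lemmas~\ref{lem:swings}, \ref{lem:events} and~\ref{lem:pushes}, the
number of moves is
\begin{equation}\label{eq:fixed}
O\bigl(\eta^{-1}(n+N)\log n\bigr)=O(\eps^{-6}n\log^3n).
\end{equation}
The procedure does not use the value of $n$.

\emph{Finding the target.} Start with $T=p_1$. After each arrival, multiply $T$
by $1+\eps$ until the relaxation for all jobs so far is feasible. It is feasible
whenever $T\ge\OPT_t$, so $T\le(1+\eps)\OPT_t$ at all times. A \emph{phase} is a
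maximal period with one value of $T$.

Call job $j$ \emph{active} if $p_j>\eps T/j^2$. An inactive job remains inactive
and is never moved. If it is inactive on arrival, it is placed on any allowed
machine. At the start of a phase, feed the active jobs to a new copy of the
fixed-target procedure and adopt the schedule it reaches. Active jobs that arrive
during the phase go to the same copy.

\emph{The ratio.} The inactive jobs have total size at most
$\eps T\sum_jj^{-2}\le2\eps T$. So the makespan is at most
\[
\bigl(\tfrac{11}6+8\eps\bigr)(1+\eps)\,\OPT_t
\ \le\ \bigl(\tfrac{11}6+11\eps\bigr)\OPT_t .
\]

\emph{The moves.} By \eqref{eq:fixed}, a phase with $n'$ active jobs costs
$O(\eps^{-6}n'\log^3n)$ moves, including the at most $n'$ moves at its start.
Once it has arrived, job $j$ is active only while $p_j\le T<j^2p_j/\eps$. This
covers at most $1+\log_{1+\eps}(n^2/\eps)=O(\eps^{-2}\log n)$ phases. Summing
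over the jobs gives the bound.

\emph{The time.} The number of targets tried and their bit lengths are
polynomial. Each $\xi^t$ solves a convex quadratic program of polynomial size
with rational data, which can be done exactly in polynomial time \cite{KTK80}.
The rest consists of feasibility tests, pushes and breadth-first searches.
\end{proof}

\begin{remark}[two limits on any ratio below $2$]
On unit jobs with optimum $1$, a ratio below $2$ forces an optimal schedule. So
$\Omega(n\log n)$ moves are necessary, by the lower bound of \cite{GKKV95} for
online matching with clients of degree two. The restriction to arrivals is also
necessary. If a private unit job appears and disappears at alternate ends of a
path of unit jobs, the whole path must be reversed each time.
\end{remark}

\section{Below \texorpdfstring{$3/2$}{3/2}, the number of moves is quadratic}
\label{sec:floor}

\begin{proposition}\label{prop:floor}
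Consider an online algorithm, possibly randomized and with unlimited running
time, whose makespan is always strictly below $\frac32\OPT_t$. For infinitely
many $n$, it makes $\Omega(n^2)$ expected moves on some sequence of $n$ jobs with
sizes in $\{1,2\}$.
\end{proposition}

\begin{proof}
\emph{A formula with distant solutions.} Spielman's codes \cite{Spi96} give a
constant $c>0$ and, for infinitely many $k$, a Boolean circuit with $k$ inputs
and $O(k)$ gates of fan-in at most two, such that the evaluations on any two
different inputs differ at $ck$ or more inputs and gates.

Take a variable for each input and gate, and express each gate by clauses of two
or three literals. Replace each variable by one copy for each occurrence and two
spare copies, all joined in a cycle of implications. The satisfying assignments
correspond to the evaluations of the circuit. Every literal occurs at most twice,
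and a literal of a spare copy occurs once.

\emph{The instance.} We use the standard hardness gadget \cite{AJMOZ11,EKS14}.
There is a machine for each literal and for each clause. A job of size $2$ joins
the two literals of each copy, and the literal that receives it is read as false.
A unit job joins each clause to each of its literals. A clause with two literals
also has a private unit job.

At makespan $2$, each clause sends a job to one of its literals, and that literal
is true. Conversely, every satisfying assignment gives a schedule of makespan
$2$. That schedule has room for one more unit job on each true literal of a spare
copy.

\emph{The arrivals.} These $O(k)$ jobs arrive first. Then, for $r=1,\dots,k$,
draw a uniform bit for input $r$. Add a private unit job on the literal that this
bit makes true, in a spare copy of the input. The optimum remains $2$, so the
algorithm keeps makespan $2$. Its schedule therefore encodes an input that agrees
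with the bits drawn so far.

Each new bit disagrees with the encoded input with probability $\frac12$, and
then at least $ck$ jobs of size $2$ move. The expected total is at least
$ck^2/2$, so some choice of bits achieves this.
\end{proof}

\section{Relation to Krishnaswamy, Li and Suriyanarayana}\label{sec:relation}

The closest result is \cite[Thm.~1.2]{KLS23}. It covers unrelated machines and
makes fewer moves than Theorem~\ref{thm:main}, at ratio $2+\eps$. Three parts of
our plan come from there and from \cite{GKS14}: maintaining a fractional solution
and its rounding separately, underfilling the slots of \cite{ST93} to obtain
short augmenting paths, and setting aside jobs that become negligible as the
target grows. Lemmas~\ref{lem:chain} and~\ref{lem:repair} are versions of those
arguments.

Other ingredients also have precedents. Rounding big jobs by their majority side
before a slot matching is the idea of \cite{WS16}. Schwartz and Yeheskel
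\cite{SY21} let the threshold depend on the size, and (R2) is their set
constraint for pairs. The constraints (R3) are lifted cover inequalities for the
knapsack polytope. Bernstein, Holm and Rotenberg \cite{BHR19} analyse online
matching through a fractional solution that minimizes a sum of squares. Their
machine loads only increase, whereas our shares may oscillate, and
Lemma~\ref{lem:swings} bounds the oscillation by the dyadic argument of the
Rademacher--Menshov inequality. The potential in Lemma~\ref{lem:pushes} is the
usual one for union by size.

The step below $2$ comes from combining rule \eqref{eq:shift} with the locks.
Proposition~\ref{prop:ceiling} shows that one lock on each machine is enough, so
the locks form only paths and cycles. Lemma~\ref{lem:ends} shows that the
relaxation never cuts one of these in the middle, so union by size still works
when jobs cease to be rigid.

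\section{Summary of results}

\paragraph{Proved.}
Under arrivals, graph balancing admits ratio $11/6+\eps$ with $O_\eps(\log^4n)$
amortized moves per job, deterministically and in polynomial time
(Theorem~\ref{thm:main}). Executions of the original scheme at the least feasible
target can require $\Omega(\sqrt n)$ amortized moves
(Proposition~\ref{prop:ws}). Every ratio below $3/2$ requires $\Omega(n)$
(Proposition~\ref{prop:floor}). So the infimum of the ratios achievable with
polylogarithmic amortized recourse lies in $[\frac32,\frac{11}6]$.

\paragraph{Open.}
We do not know where in this interval the infimum lies, or whether the offline
ratio $7/4$ of \cite{EKS14} can be approached. A factor $\log^3n$ separates our
recourse from the lower bound. This note does not improve any offline ratio.

\appendix
\section{Restatement checks}

\subsection*{Proposition~\ref{prop:ws}}
The bound holds even if the executions are chosen with the whole sequence known.
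It uses the exact least feasible target, and makes no claim about the
Wang--Sitters scheme run at a larger one.

\subsection*{Proposition~\ref{prop:ceiling}}
The proof uses only feasibility of $x$, the bounds \eqref{eq:w}, the conditions
of Step~2 and validity of the matching. It therefore covers every execution. The
particular choices of Section~\ref{sec:online} serve only to construct executions
and to limit the moves.

\subsection*{Theorem~\ref{thm:main}}
The ratio is measured against the integral optimum of each prefix, and holds
against an adaptive adversary. The bound on moves is amortized and counts jobs
regardless of their size. A single arrival may cause many moves.

\begin{thebibliography}{99}

\bibitem{AJMOZ11} Y.~Asahiro, J.~Jansson, E.~Miyano, H.~Ono and K.~Zenmyo.
Approximation algorithms for the graph orientation minimizing the maximum
weighted outdegree. \emph{J. Comb. Optim.} 22 (2011), 78--96.

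\bibitem{BHR19} A.~Bernstein, J.~Holm and E.~Rotenberg. Online bipartite matching
with amortized $O(\log^2n)$ replacements. \emph{J. ACM} 66 (2019).
arXiv:1707.06063.

\bibitem{EKS14} T.~Ebenlendr, M.~Kr\v{c}\'al and J.~Sgall. Graph balancing: a
special case of scheduling unrelated parallel machines. \emph{Algorithmica} 68
(2014), 62--80.

\bibitem{GKKV95} E.~F.~Grove, M.-Y.~Kao, P.~Krishnan and J.~S.~Vitter. Online
perfect matching and mobile computing. \emph{WADS} 1995.

\bibitem{GKS14} A.~Gupta, A.~Kumar and C.~Stein. Maintaining assignments online:
matching, scheduling, and flows. \emph{SODA} 2014.

\bibitem{KTK80} M.~K.~Kozlov, S.~P.~Tarasov and L.~G.~Khachiyan. The polynomial
solvability of convex quadratic programming. \emph{USSR Comput. Math. Math.
Phys.} 20 (1980), 223--228.

\bibitem{KLS23} R.~Krishnaswamy, S.~Li and V.~Suriyanarayana. Online
unrelated-machine load balancing and generalized flow with recourse. \emph{STOC}
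2023. arXiv:2211.16216.

\bibitem{SY21} R.~Schwartz and R.~Yeheskel. Graph balancing with orientation
costs. arXiv:2106.05939.

\bibitem{Sha26} A.~Y.~Shavit. The $11/6$ supremum of the Wang--Sitters rounding
scheme for graph balancing. arXiv:2609.03890.

\bibitem{Sha26b} A.~Y.~Shavit. Minimum-makespan completion and vertex selection
leave the Wang--Sitters constant at $11/6$. arXiv:2609.10004.

\bibitem{ST93} D.~B.~Shmoys and \'E.~Tardos. An approximation algorithm for the
generalized assignment problem. \emph{Math. Program.} 62 (1993), 461--474.

\bibitem{Spi96} D.~A.~Spielman. Linear-time encodable and decodable
error-correcting codes. \emph{IEEE Trans. Inform. Theory} 42 (1996), 1723--1731.

\bibitem{WS16} C.~Wang and R.~Sitters. On some special cases of the restricted
assignment problem. \emph{Inform. Process. Lett.} 116 (2016), 723--728.

\end{thebibliography}

\end{document}
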